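\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Esq}{E_{\rm sq}}
\newcommand{\EE}{\mathbb E}
\newcommand{\Op}{\mathsf O}

\begin{document}
\title{Nearly pure states, squashed entanglement and asymptotically optimal semicontinuity bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Holevo and Shirokov proved that, starting from a maximally entangled state, the Entanglement of Formation decreases at most linearly in the fidelity deficit. We find what replaces this bound for several smaller entanglement measures of finite-dimensional systems. Let $\sigma$ be a state of a $d\times d$ system close to a given pure state of Schmidt rank $d\geq2$, and let $\ve=1-\|\sigma\|$.

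The first result is the expansion
$\Esq(\sigma)=\frac12I(A\!:\!B)_\sigma-\frac{\ln2}{2}\,\ve+O(\ve^{5/4})$
of the squashed entanglement. The coefficient $\frac{\ln 2}{2}$ is the same for all $d$, all such pure states and all kinds of noise.

The second result is that the entanglement cost of $\sigma$ under PPT or non-entangling operations is $\frac12I(A\!:\!B)_\sigma+O(\ve)$, and that it exceeds the corresponding distillable entanglement by $\frac12S(\sigma)+O(\ve)$. So all mixed states sufficiently close to the given pure state are irreversible.

These results give the asymptotics of the optimal trace-distance lower semicontinuity bounds at every entangled pure state. For $\Esq$ at a maximally entangled state of Schmidt rank $d$, the optimal bound is $\frac t2\ln\frac{2e(d^2-1)}{t}+O(t^{5/4})$, where $t\to0$ is either the trace distance or the fidelity deficit.
\end{abstract}

\tableofcontents

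\section{Introduction}

This article determines how fast the squashed entanglement and two versions of the entanglement cost can decrease when a pure state is perturbed. The best lower semicontinuity bound for a function $f$ at a state $\rho$ is
\begin{equation}\label{B}
B_f(\rho,t)=\sup\left\{f(\rho)-f(\sigma)\,:\,\tfrac12\|\rho-\sigma\|_1\leq t\right\}.
\end{equation}

Let $\rho$ be a maximally entangled state of Schmidt rank $d$. From the log-Sobolev inequality for the complete graph \cite{DS}, Holevo and Shirokov \cite{HS} derived the sharp bound
\begin{equation}\label{HSb}
E_F(\rho)-E_F(\sigma)\leq K_d\,(1-\Tr\rho\sigma)
\end{equation}
for the Entanglement of Formation, where $K_2=2$ and $K_d=\frac{d}{d-2}\ln(d-1)$ for $d>2$. The constant remains optimal for the trace distance.\footnote{This is asked at the end of \cite{HS} and follows from the twirling argument of \cite{TV}. Twirling the extremal states of \cite{HS} preserves $\Tr\rho\sigma$, does not increase $E_F$ and makes the trace distance equal to $1-\Tr\rho\sigma$.} So the natural way to strengthen (\ref{HSb}) is to replace $E_F$ by a smaller entanglement measure. By Fang's theorem on isotropic states \cite{Fang}, this is possible for the LOCC entanglement cost. We consider the measures lying below that cost.

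The first of them is the squashed entanglement \cite{Tucci,CW}
\[
\Esq(\sigma)=\tfrac12\inf I(A\!:\!B|E),
\]
where the infimum of the conditional mutual information is over all extensions of $\sigma$ to a finite-dimensional system $E$. It is known \cite{CW,DW,CL} that
\begin{equation}\label{old}
\tfrac12I(A\!:\!B)_\sigma-\tfrac12S(\sigma)\leq \Esq(\sigma)\leq\tfrac12I(A\!:\!B)_\sigma .
\end{equation}
This rules out a Lipschitz bound, but it leaves the leading term of $B_{\Esq}$ anywhere between $\frac12t\ln\frac1t$ and $t\ln\frac1t$. Better upper bounds on $\Esq$ come from explicit extensions \cite{TGW,GEW}. Lower bounds are harder, because the dimension of $E$ cannot be bounded even for a dephased Bell state \cite{AS}. General lower bounds are given in \cite{BCY,FF}, and Lami \cite{Lami} has recently proved that $\Esq$ dominates the PPT distillable entanglement. As far as we know, these works do not close the gap in (\ref{old}) near pure states. Proposition \ref{cost} shows that the PPT distillable entanglement is too small to do so.

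In Section 3.1 we close this gap near every pure state of full Schmidt rank. The best extension lowers $\frac12I(A\!:\!B)_\sigma$ by only $(\frac{\ln2}2+o(1))(1-\|\sigma\|)$. In particular, dividing the environment by a balanced beam splitter, as in \cite{TGW}, is optimal to this order for arbitrary noise.

Section 3.2 concerns PPT and non-entangling operations. Entanglement can be irreversible under both classes. This was shown by rank-deficient examples in \cite{WD,LR} and strengthened in \cite{KB}. Barber and Pirandola \cite{BP} showed that PPT distillation of mixed entangled isotropic states does not reach the Rains bound, and numerical bounds on the PPT cost of these states are given in \cite{All}. We show that near every pure state of full Schmidt rank a cycle of preparation and distillation loses, to leading order, \emph{half of the entropy of the state}.

Section 3.3 applies both results to (\ref{B}). At every entangled pure state, the coefficient of $t\ln\frac1t$ is $\frac12$ for $\Esq$ and for both costs, and it is $1$ for the distillable entanglement. For $\Esq$ we find the linear term as well.

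\section{Preliminaries}

All systems are finite-dimensional and all logarithms are natural. We write $S(\sigma)=\Tr\eta(\sigma)$, $\eta(x)=-x\ln x$, for the entropy, $h$ for the binary entropy, $\|\cdot\|_q$ for the Schatten norms, $\|\cdot\|$ for the operator norm and $\Gamma$ for the partial transposition. A unit vector and its projector are denoted by the same letter. A bipartite vector $\sum X_{ij}|ij\rangle$ is identified with the matrix $X$. Its first marginal is then $XX^*$.

In Sections 3.1 and 3.2 we assume that $\dim\HH_A=\dim\HH_B=d\geq2$ and that $\sigma$ is a mixed state with the spectral representation
\begin{equation}\label{sig}
\sigma=(1-\ve)\psi+\ve\tau,\qquad \ve\tau=\sum_{a\geq1}\nu_a|\chi_a\rangle\langle\chi_a|,\qquad \nu_a>0 .
\end{equation}
We use the Schmidt bases of $\psi$, so that $\psi_A=\psi_B=\pi\doteq\mathrm{diag}(p_1,\dots,p_d)$. The vector $\chi_0\doteq\psi$ is then the matrix $\pi^{1/2}$, and $\Tr\pi^{1/2}\chi_a=0$ for $a\geq1$. Our hypothesis is
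\begin{equation}\label{hyp}
0<\ve\leq p^4,\qquad\textrm{where}\quad p\doteq\min_ip_i\leq 1/d .
\end{equation}
\emph{In these two subsections all constants in $O(\cdot)$ are absolute.}

Put $s=-\frac12\Tr(\sigma_A+\sigma_B)\ln\pi$. For $X=A,B$, the relative entropy of $\sigma_X$ w.r.t.\ $\pi$ is at most $\Tr(\sigma_X-\pi)^2\pi^{-1}\leq2\ve^2/p$. Hence
\begin{equation}\label{s}
\tfrac12I(A\!:\!B)_\sigma=s-\tfrac12S(\sigma)+O(\ve^2/p),\qquad S(\sigma)=h(\ve)+\ve S(\tau).
\end{equation}

We need three known facts about rectangular matrices.

\emph{Interpolation} (see \cite[Theorem 3.1]{SBT}). Let $X(z)$ be analytic and bounded on the strip $0\leq\re z\leq1$. If $q_0,q_1\in[1,\infty]$, $0<\theta<1$ and $\frac1q=\frac{1-\theta}{q_0}+\frac\theta{q_1}$, then
\begin{equation}\label{stein}
\|X(\theta)\|_q\leq\sup_{y\in\mathbb R}\|X(iy)\|_{q_0}^{1-\theta}\,\sup_{y\in\mathbb R}\|X(1+iy)\|_{q_1}^\theta .
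\end{equation}
In particular, for positive definite $\alpha$ and $\beta$,
\begin{equation}\label{lc}
\|\alpha^{-u}M\beta^{-v}\|_q\ \textrm{ is a log-convex function of }\ (u,v,1/q).
\end{equation}

\emph{Triangular truncation} (Macaev's theorem, \cite[Chapter III]{GK}). There is an absolute constant $c_4$ such that for any real numbers $x_i,y_j$
\begin{equation}\label{tri}
\bigl\|(M_{ij}\mathbf 1_{x_i\geq y_j})\bigr\|_4\leq c_4\|M\|_4 .
\end{equation}
This is the usual triangular truncation once $M$ is made a corner of a square matrix whose indices are ordered by the numbers $x_i,y_j$.

\emph{A Schur multiplier.} For any positive numbers $x_i,y_j$
\begin{equation}\label{schur}
\Bigl\|\Bigl(\frac{\sqrt{x_iy_j}}{x_i+y_j}M_{ij}\Bigr)\Bigr\|\leq\frac12\|M\| .
\end{equation}
Indeed, the multiplier is the inner product of the functions $\sqrt{x_i}e^{-ux_i}$ and $\sqrt{y_j}e^{-uy_j}$, which have norm $2^{-1/2}$ in $L^2((0,\infty),du)$.

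A bipartite channel $\mathcal N$ is \emph{non-entangling} if it maps separable states to separable states. It is a \emph{PPT operation} if $\Gamma\circ\mathcal N\circ\Gamma$ is completely positive. Let $\Op$ be either class, and let $\Phi_m$ be the maximally entangled state of an $m\times m$ system. The cost $E_C^\Op(\sigma)$ is the infimum of the rates $\lim\frac1n\ln m_n$ for which there are $\mathcal N_n\in\Op$ with $\|\mathcal N_n(\Phi_{m_n})-\sigma^{\otimes n}\|_1\to0$. The distillable entanglement $E_D^\Op(\sigma)$ is the supremum of the rates for the reverse conversion. The functions $\Esq$, $E_C^\Op$ and $E_D^\Op$ do not increase under LOCC, and on pure states they equal the marginal entropy.

\section{Main results}

\subsection{Squashed entanglement of nearly pure states}

Our main result is

\begin{proposition}\label{main}
There is an absolute constant $C$ such that every state (\ref{sig}) satisfying (\ref{hyp}) obeys
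\begin{equation}\label{main+}
\left|\Esq(\sigma)-\frac12I(A\!:\!B)_\sigma+\frac{\ln2}{2}\,\ve\right|\leq\frac{C}{p}\,\ve^{5/4}.
\end{equation}
\end{proposition}

\begin{remark}\label{rem}
The Schmidt rank must be full. If $\tau$ is supported by $(\supp\psi_A)^\perp\otimes(\supp\psi_B)^\perp$, then convexity of $\Esq$ gives $\frac12I(A\!:\!B)_\sigma-\Esq(\sigma)\geq\frac12h(\ve)$, which is not $O(\ve)$.

A restriction on $\ve$ in terms of $p$ is also needed. Take $\psi=\Phi_d$, $\ve\leq\frac12$ and $\tau=(\sum_i|ii\rangle\langle ii|-\Phi_d)/(d-1)$. Then $\sigma$ is a mixture of $\Phi_d$ with a separable state of weight at least $\ve$, so $\Esq(\sigma)\leq(1-\ve)\ln d$. Thus $\frac12I(A\!:\!B)_\sigma-\Esq(\sigma)\geq\frac\ve2\ln\frac{\ve}{ep}$, which is much greater than $\ve$ when $\ve\gg p$.
\end{remark}

\emph{Proof of Proposition \ref{main}.} Put $\gamma=\ve^{1/4}/p\leq1$. By (\ref{s}) we have to show that
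\begin{equation}\label{goal}
\Esq(\sigma)=s-\tfrac12S(\sigma)-\tfrac{\ln2}2\,\ve+O(\gamma\ve).
\end{equation}
Every extension of $\sigma$ has a purification
\[
\Psi=\sum_{a\geq0}\chi_a\otimes M_a\in\HH_{AB}\otimes\HH_{ER},\qquad \|M_0\|_2^2=1-\ve,\quad\|M_a\|_2^2=\nu_a\ \ (a\geq1),
\]
and
\begin{equation}\label{cmi}
I(A\!:\!B|E)=S(\Psi_{AE})+S(\Psi_{BE})-S(\Psi_E)-S(\Psi_R).
\end{equation}
We treat $\Psi$ as a matrix with rows indexed by $AE$ and columns indexed by $BR$.

\smallskip
\emph{Upper bound.} Take $M_0=\sqrt{1-\ve}\,|00\rangle$ and $M_a=\sqrt{\nu_a/2}\,(|a0\rangle+|0a\rangle)$. Then $\Psi_E=\Psi_R$ has the eigenvalues $1-\ve/2$ and $\nu_a/2$. Since $\eta(1-\ve/2)\geq\frac12\eta(1-\ve)$,
\begin{equation}\label{SE}
S(\Psi_E)=S(\Psi_R)\geq\tfrac12S(\sigma)+\tfrac{\ln2}2\,\ve .
\end{equation}
Separating the index $0$ in $E$ and in $R$, we write
\[
\Psi=\begin{pmatrix}U&U_1\\U_2&0\end{pmatrix},\qquad U=\sqrt{(1-\ve)\pi},\quad U_1U_1^*=\tfrac\ve2\tau_A,\quad U_2^*U_2=\tfrac\ve2\tau_B^{\,T}.
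\]
Let $G=(U^2+U_2^*U_2)^{1/2}$. Operator monotonicity of the square root gives $U\leq G\leq U+\frac\ve4U^{-1}$, so $\|G^{-1}U-I\|=O(\ve/p)$. The matrix $J=\binom{U}{U_2}G^{-1}$ is an isometry, and
\[
J^*\Psi_{AE}J=G^2+G^{-1}U\,U_1U_1^*\,UG^{-1}.
\]
This operator is within $O(\ve^2/p)$, in trace norm, of the state
\[
\bar\sigma\doteq G^2+U_1U_1^*=\tfrac12(\sigma_A+\sigma_B^T).
\]
In particular, the block of $\Psi_{AE}$ on the range of $I-JJ^*$ has trace $O(\ve^2/p)$. So the pinching of $\Psi_{AE}$ by $JJ^*$ and $I-JJ^*$ is within $O(\ve^2/p)$ of $J\bar\sigma J^*$. Pinching does not decrease the entropy. Hence the Fannes inequality, in dimension at most $d^3\leq1/\ve$, gives
\[
S(\Psi_{AE})\leq S(\bar\sigma)+O\bigl(p^{-1}\ve^2\ln\tfrac1\ve\bigr)\leq s+O(\gamma\ve),
\]
where we used $S(\bar\sigma)\leq-\Tr\bar\sigma\ln\pi=s$. The same bound holds for $S(\Psi_{BE})$. Together with (\ref{cmi}) and (\ref{SE}), this proves ``$\leq$'' in (\ref{goal}).

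\smallskip
\emph{Lower bound.} Now let $\Psi$ be arbitrary. We may assume that $\alpha\doteq\Psi_E$ and $\beta\doteq\Psi_R$ are diagonal with positive entries $\alpha_i$ and $\beta_j$. Then
\begin{equation}\label{marg}
\sum_{a\geq0}M_aM_a^*=\alpha,\qquad\sum_{a\geq0}M_a^*M_a=\beta .
\end{equation}
Let $\Theta$ be the projector onto the span of the vectors $|ij\rangle\in\HH_{ER}$ with $\alpha_i\geq\beta_j$. Put
\[
\Lambda=\pi\otimes I_B\otimes\Theta+I_A\otimes\pi\otimes(I-\Theta).
\]
Let $T$ be the operator on $\HH_{AB}$ with $T\chi_a=\frac12\nu_a\chi_a$ for $a\geq1$, equal to the identity on the orthogonal complement of these vectors. Consider the vectors
\[
X(z)=\Lambda^{-z/4}\bigl(T^{z/8}\otimes\alpha^{-z/8}\otimes\beta^{-z/8}\bigr)\Psi ,
\]
again regarded as $AE\times BR$ matrices. Clearly, $X(0)=\Psi$ and $\|X(iy)\|_2=1$. By Lemma \ref{four} below, $\|X(1+iy)\|_4^4\leq1+\frac\ve2+O(\gamma\ve)$. So Lemma \ref{ent} below gives
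\[
S(\Psi_{AE})\geq-\langle\Psi|\ln\Lambda|\Psi\rangle+\frac{S(\alpha)+S(\beta)}2+\frac12\sum_{a\geq1}\nu_a\ln\frac{\nu_a}2-\frac\ve2-O(\gamma\ve).
\]
Exchange $A$ and $B$, keeping $E$, $R$ and $\Theta$ fixed. We get the same bound for $S(\Psi_{BE})$, with $\Lambda$ replaced by an operator $\Lambda'$ such that $\ln\Lambda+\ln\Lambda'=\ln(\pi\otimes\pi)\otimes I_{ER}$. When both bounds are substituted in (\ref{cmi}), the entropies of $\alpha$ and $\beta$ cancel:
\[
I(A\!:\!B|E)\geq2s-\sum_{a\geq1}\eta(\nu_a)-\ve-\ve\ln2-O(\gamma\ve).
\]
Since $\sum_{a\geq1}\eta(\nu_a)+\ve=S(\sigma)+O(\ve^2)$, this proves ``$\geq$'' in (\ref{goal}). $\Box$\medskip

The first lemma is the classical passage from a norm inequality to an entropy inequality \cite{Hir}, familiar from the theory of log-Sobolev inequalities \cite{DS}.

\begin{lemma}\label{ent}
Let $X(z)$ be an entire matrix function bounded on the strip $0\leq\re z\leq1$. If $\|X(iy)\|_2=1$ and $\|X(1+iy)\|_4^4\leq\kappa$ for all real $y$, then
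\[
S(X(0)X(0)^*)\geq4\re\Tr X(0)^*X'(0)-\ln\kappa .
\]
\end{lemma}

\emph{Proof.} Let $\frac1q=\frac12-\frac\theta4$, and let $S_\theta$ be the R\'enyi entropy of order $q/2$ of the state proportional to $X(\theta)X(\theta)^*$. By (\ref{stein}),
\[
\ln\|X(\theta)\|_2-\tfrac\theta4S_\theta=\ln\|X(\theta)\|_q\leq\tfrac\theta4\ln\kappa .
\]
Divide by $\theta/4$ and let $\theta\to0^+$. $\Box$\medskip

The second lemma is the key estimate. It is uniform in the dimensions of $E$ and $R$.

\begin{lemma}\label{four}
The function $X(z)$ in the proof of Proposition \ref{main} satisfies $\|X(z)\|_4^4\leq1+\frac\ve2+O(\gamma\ve)$ for all $z=1+iy$, $y\in\mathbb R$.
\end{lemma}

\emph{Proof.} We omit identity factors. Put
\[
Y=\sum_{a\geq1}(\nu_a/2)^{z/8}\chi_a\otimes M_a=Y_++Y_-,
\]
where $Y_+$ consists of the entries with $\alpha_i\geq\beta_j$ and $Y_-$ of the remaining ones. Note that $\|Y\|_2^2\leq\ve^{5/4}$. We have $X(z)=P+N$, where
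\begin{gather*}
P=\pi^{(1-iy)/4}\otimes K,\qquad K=\alpha^{-1/8}M_0\beta^{-1/8},\\
N=\alpha^{-1/8}\bigl(\pi^{-z/4}Y_++Y_-\pi^{-z/4}\bigr)\beta^{-1/8}.
\end{gather*}
In the expansion of $\|P+N\|_4^4$ the term $4\re\Tr P^*PP^*N$ vanishes, because $\Tr\pi^{(3+iy)/4}\pi^{-z/4}\chi_a=\Tr\pi^{1/2}\chi_a=0$. Therefore
\begin{equation}\label{exp}
\begin{aligned}
\|X(z)\|_4^4\leq{}&\|K\|_4^4+2\|P^*N\|_2^2+2\|NP^*\|_2^2\\
&+2|\Tr(P^*N)^2|+4\|P^*N\|_2\|N\|_4^2+\|N\|_4^4 .
\end{aligned}
\end{equation}

By (\ref{marg}), $\alpha^{-1/2}M_a$ and $M_a\beta^{-1/2}$ are contractions. This has two consequences. First, by (\ref{lc}),
\begin{equation}\label{contr}
\|\alpha^{-u}M_0\beta^{u-1/2}\|\leq1,\qquad0\leq u\leq\tfrac12 .
\end{equation}
Second, $\|\alpha^{1/2}M_a\beta^{-1/2}\|_2\leq1$ and $\|\alpha^{-1/2}M_a\beta^{1/2}\|_2\leq1$. Thus the numbers $r_{ij}=\max\{\alpha_i/\beta_j,\beta_j/\alpha_i\}$ satisfy $\sum_{i,j}r_{ij}|M_a(i,j)|^2\leq2$ for each $a$. Give the triple $(a,i,j)$, $a\geq1$, the probability $|M_a(i,j)|^2/\ve$. Then
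\begin{equation}\label{xi}
\EE\,\xi\leq1\qquad\textrm{for the random variable}\quad\xi\doteq\tfrac12\nu_ar_{ij}.
\end{equation}

\emph{Step 1: the second and third terms of (\ref{exp}).} By (\ref{contr}) with $u=\frac38$ and $u=\frac18$, we have $PP^*\leq(\pi\otimes\alpha)^{1/2}$ and $P^*P\leq(\pi\otimes\beta)^{1/2}$. The matrices $Y_+$ and $Y_-$ occupy disjoint sets of blocks $(i,j)$, so
\begin{align*}
\|P^*N\|_2^2&\leq\|\alpha^{1/8}Y_+\beta^{-1/8}\|_2^2+p^{-1/2}\|Y_-\|_2^2,\\
\|NP^*\|_2^2&\leq\|\alpha^{-1/8}Y_-\beta^{1/8}\|_2^2+p^{-1/2}\|Y_+\|_2^2 .
\end{align*}
As the $\chi_a$ are orthonormal, adding these bounds gives
\begin{equation}\label{quad}
\|P^*N\|_2^2+\|NP^*\|_2^2\leq\ve\,\EE\,\xi^{1/4}+\gamma\ve\leq2\ve .
\end{equation}

\emph{Step 2: the second line of (\ref{exp}).} By (\ref{contr}) with $u=\frac14$, we have $P=\alpha^{1/8}V\beta^{1/8}$ with $\|V\|\leq1$. Hence
\[
|\Tr(P^*N)^2|\leq\|\alpha^{1/8}N\beta^{1/8}\|_2^2\leq p^{-1/2}\|Y\|_2^2\leq\gamma\ve .
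\]
The matrix $\alpha^{-1/2}Y$ is the product of the block row $(I\otimes\alpha^{-1/2}M_a)_a$, which is a contraction, and the block column $((\nu_a/2)^{z/8}\chi_a\otimes I)_a$. Since $\sum_a\chi_a^*\chi_a\leq dI$, we get $\|\alpha^{-1/2}Y\|\leq\sqrt d\,\ve^{1/8}$. Similarly, $\|Y\beta^{-1/2}\|\leq\sqrt d\,\ve^{1/8}$. Two applications of (\ref{lc}) give
\[
\|\alpha^{-1/8}Y\beta^{-1/8}\|_4^2\leq\|Y\|_2\,\|\alpha^{-1/4}Y\beta^{-1/4}\|\leq\sqrt d\,\ve^{3/4}.
\]
By (\ref{tri}), $\|N\|_4^2=O(\sqrt{d/p}\;\ve^{3/4})=O(\gamma\sqrt\ve)$. In view of (\ref{quad}), the whole second line of (\ref{exp}) is $O(\gamma\ve)$.

\emph{Step 3: the first term of (\ref{exp}).} By (\ref{lc}),
\begin{equation}\label{K}
\|K\|_4^4\leq\tfrac12\|\alpha^{-1/4}M_0\|_4^4+\tfrac12\|M_0\beta^{-1/4}\|_4^4 .
\end{equation}
Let $\mathbf M$ be the block row $(M_a)_{a\geq1}$. Then $M_0M_0^*=\alpha-\mathbf M\mathbf M^*$ and $\|\mathbf M\|_2^2=\ve$, so
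\[
\|\alpha^{-1/4}M_0\|_4^4=1-2\ve+\|\mathbf M^*\alpha^{-1/2}\mathbf M\|_2^2 .
\]
Write $\mathbf M=\mathbf M'+\mathbf M''$, where $M'_a(i,j)=(1+\sqrt\ve\,\alpha_i/\beta_j)^{-1}M_a(i,j)$. With $x_i=\sqrt\ve\,\alpha_i$ we have
\[
(\alpha^{-1/2}M_a'')(i,j)=\ve^{1/4}\frac{\sqrt{x_i\beta_j}}{x_i+\beta_j}\,(M_a\beta^{-1/2})(i,j).
\]
There are fewer than $d^2$ indices $a\geq1$, so (\ref{schur}) gives $\|\alpha^{-1/2}\mathbf M''\|\leq d\ve^{1/4}\leq\gamma$. Since $\mathbf M^*\alpha^{-1/2}$ is a contraction,
\[
\|\mathbf M^*\alpha^{-1/2}\mathbf M\|_2^2\leq\bigl(\|\mathbf M'\|_2+\gamma\sqrt\ve\bigr)^2\leq\ve\,\EE\,(1+\sqrt\ve\,\alpha_i/\beta_j)^{-2}+3\gamma\ve .
\]
The second term of (\ref{K}) is treated in the same way, with $\beta_j/\alpha_i$ in place of $\alpha_i/\beta_j$. One of these two ratios equals $r_{ij}\geq2\xi/\ve$. Hence
\begin{equation}\label{K+}
\|K\|_4^4\leq1-\tfrac32\ve+\tfrac\ve2\,\EE\,(1+2\xi/\sqrt\ve)^{-2}+3\gamma\ve .
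\end{equation}

\emph{Step 4: conclusion.} For every $\xi\geq0$,
\[
2\xi^{1/4}+\tfrac12(1+2\xi/\sqrt\ve)^{-2}\leq\tfrac32+\tfrac12\xi+32\ve .
\]
Indeed, for $\xi\leq\frac1{16}$ the left side is at most $\frac32$. For $\xi>\frac1{16}$ its second term is at most $32\ve$, while $2\xi^{1/4}\leq\frac32+\frac12\xi$ by concavity. By (\ref{xi}), the right side has expectation at most $2+32\ve$. Thus (\ref{exp}), (\ref{quad}), (\ref{K+}) and Step 2 give $\|X(z)\|_4^4\leq1-\frac32\ve+2\ve+O(\gamma\ve)$. $\Box$

\subsection{Cost and distillation under PPT and non-entangling operations}

\begin{proposition}\label{cost}
Let $\Op$ be the class of PPT operations or the class of non-entangling operations. For every state (\ref{sig}) satisfying (\ref{hyp}),
\begin{align*}
E_C^\Op(\sigma)&=\tfrac12I(A\!:\!B)_\sigma+O\bigl(\ve\ln\tfrac1p\bigr),\\
E_D^\Op(\sigma)&=\tfrac12I(A\!:\!B)_\sigma-\tfrac12S(\sigma)+O\bigl(\ve\ln\tfrac1p\bigr).
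\end{align*}
\end{proposition}

Since $S(\sigma)\geq\ve\ln\frac1\ve$, and the leading eigenvector depends continuously on $\sigma$ near a pure state, we obtain

\begin{corollary}\label{irr}
There is an absolute constant $c$ such that $E_C^\Op(\sigma)>E_D^\Op(\sigma)$ for every state (\ref{sig}) with $0<\ve\leq p^c$. In particular, every pure state of Schmidt rank $d\geq2$ of a $d\times d$ system has a neighborhood in which all mixed states are irreversible under both classes.
\end{corollary}

\emph{Proof of Proposition \ref{cost}.} The lower bound on $E_D^\Op$ follows from the hashing inequality \cite{DW}. We have $S(\sigma)=\ve\ln\frac1\ve+O(\ve\ln\frac1p)$. So by (\ref{s}) it remains to prove that
\begin{equation}\label{goal2}
E_D^\Op(\sigma)\leq s+\ve\ln\tfrac{2\ve}p,\qquad
E_C^\Op(\sigma)=s-\tfrac\ve2\ln\tfrac1\ve+O\bigl(\ve\ln\tfrac1p\bigr).
\end{equation}

Put $Q=I-\psi$, $D=(\pi\otimes\pi)^{1/2}$, $D_n=D^{\otimes n}$ and $b=p\sqrt\ve\leq\frac18$. For $X=A,B$, let $\Pi_n^X$ be the spectral projector of $\pi^{\otimes n}$ for the eigenvalues $\lambda$ with $|\ln\lambda-n\Tr\sigma_X\ln\pi|\leq n^{2/3}$. Let $\Pi_n=\Pi_n^A\otimes\Pi_n^B$. Then $\Tr\Pi_n\sigma^{\otimes n}\to1$, and
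\begin{equation}\label{typ}
e^{-ns-o(n)}\Pi_n\leq\Pi_nD_n\leq e^{-ns+o(n)}\Pi_n .
\end{equation}
Let $T_k\geq0$ be the coefficient of $w^k$ in $(\psi+w\tau)^{\otimes n}$. Define the state
\[
\omega_n=c_n\sum_{|k-n\ve|\leq n^{2/3}}(1-\ve)^{n-k}\ve^k\,\Pi_nT_k\Pi_n .
\]
By the law of large numbers and the gentle measurement lemma, the normalizing factor $c_n$ tends to $1$ and $\|\omega_n-\sigma^{\otimes n}\|_1\to0$.

\smallskip
\emph{Upper bound on $E_D^\Op$.} The operator $W_1=\psi+\sum_{j\neq k}\sqrt{p_jp_k}\,|jk\rangle\langle jk|$ is separable, being the average of $|u\otimes\bar u\rangle\langle u\otimes\bar u|$ over the phases in $u=\sum_jp_j^{1/4}e^{i\vartheta_j}|j\rangle$. Hence $W=\frac12(W_1+\sum_j|jj\rangle\langle jj|)$ is separable. Moreover,
\[
\Tr WD=1,\qquad W\geq\psi+\tfrac p2Q\geq\psi+\tfrac p2\tau .
\]
Thus $W^{\otimes n}\geq\sum_k(p/2)^kT_k$, and so
\[
\omega_n\leq(2\ve/p)^{n\ve}e^{o(n)}\,\Pi_nW^{\otimes n}\Pi_n .
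\]
By (\ref{typ}), the separable operator $\Pi_nW^{\otimes n}\Pi_n$ has trace at most $e^{ns+o(n)}$. Any $\mathcal N\in\Op$ maps separable states to PPT states, whose overlap with $\Phi_m$ is at most $1/m$. Therefore
\[
\Tr\Phi_m\mathcal N(\omega_n)\leq m^{-1}(2\ve/p)^{n\ve}e^{ns+o(n)},
\]
which proves the first relation in (\ref{goal2}).

\smallskip
\emph{Lower bound on $E_C^\Op$.} Suppose that the states $\sigma_n=\mathcal N_n(\Phi_{m_n})$, $\mathcal N_n\in\Op$, satisfy $\|\sigma_n-\sigma^{\otimes n}\|_1\to0$, and that $\frac1n\ln m_n\to r$. We have $\Phi_m=m\varrho_+-(m-1)\varrho_-$ with separable isotropic states $\varrho_\pm$. So, as in \cite{LR}, $\|\sigma_n^\Gamma\|_1\leq2m_n$.

Consider the polynomial
\[
q_n(w)=\Tr\bigl[\Pi_n\sigma_n\Pi_n(\psi+wQ)^{\otimes n}\bigr].
\]
Its coefficients are nonnegative and sum to at most $1$. Their $\ell_1$-distance from the binomial distribution with parameters $n,\ve$ tends to $0$. Hence
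\begin{equation}\label{q1}
|q_n(w)|\leq1\ \ \textrm{for}\ \ |w|\leq1,\qquad q_n(\tfrac12)\geq2^{-n\ve-o(n)} .
\end{equation}
The flip operator $\mathbb F$ commutes with $D$, and $\psi^\Gamma=\mathbb FD$. So for real $y$
\[
(\psi+iyQ)^\Gamma=D^{1/2}\,\mathbb F(I+iyH)\,D^{1/2},\qquad H=\mathbb FD^{-1}-I .
\]
The operator $H$ is Hermitian and $\|H\|\leq2/p$, so $\|I+iyH\|\leq e^{2y^2/p^2}$. Apply $\Gamma$ to both factors under the trace defining $q_n$. By (\ref{typ}) we get, uniformly in $|y|\leq b$,
\begin{equation}\label{q2}
\tfrac1n\ln|q_n(iy)|\leq-\Delta+o(1),\qquad\Delta\doteq s-r-2\ve .
\end{equation}

We need an upper bound on $\Delta$, so assume that $\Delta>0$. Let
\[
g(w)=\ln\bigl|w+\sqrt{w^2+b^2}\bigr|-\ln b
\]
be the Green function of the complement of the segment $[-ib,ib]$ with pole at infinity. It vanishes on the segment. It is at least $g_0\doteq\ln\frac{2-b^2}b$ on the unit circle, and $g(\frac12)\leq\ln\frac{1+b^2}{b}$. By (\ref{q1}), (\ref{q2}) and the maximum principle, the subharmonic function $\frac1n\ln|q_n|+\Delta(1-g/g_0)$ is at most $o(1)$ in the slit disc. At $w=\frac12$ this gives
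\[
\Delta\leq\frac{g_0\,\ve\ln2}{g_0-g(\frac12)}\leq\frac{\ln2}{\ln2-2b^2}\;\ve\ln\frac2b=\ve\ln\frac1b+O(\ve).
\]
Thus $r\geq s-\frac\ve2\ln\frac1\ve-O(\ve\ln\frac1p)$.

\smallskip
\emph{Upper bound on $E_C^\Op$.} Let $\|Z\|_\otimes$ be the infimum of $\sum_l|z_l|$ over all decompositions $Z=\sum_lz_l|v_l\rangle\langle v_l'|$ with unit product vectors $v_l,v_l'$. This norm is submultiplicative under tensor products. By Lemma \ref{proj} below and the Cauchy formula on the circle $|w|=b$,
\[
\|D_n^{1/2}T_kD_n^{1/2}\|_\otimes\leq b^{-k}e^{85n\ve}.
\]
The operator $\Pi_nD_n^{-1/2}$ is a tensor product of local operators, and its squared norm is at most $e^{ns+o(n)}$. Hence
\begin{equation}\label{rob}
\limsup_{n}\tfrac1n\ln\|\omega_n\|_\otimes\leq s+\ve\ln\tfrac\ve b+85\ve=s-\tfrac\ve2\ln\tfrac1\ve+O\bigl(\ve\ln\tfrac1p\bigr).
\end{equation}

It remains to use the standard preparation channel (cf.\ \cite{APE,LR}). Apply the identity $|u\rangle\langle u'|=\frac14\sum_{k=0}^3i^k|u+i^ku'\rangle\langle u+i^ku'|$ to both tensor factors in a decomposition of $\omega_n$, and take the Hermitian part. This gives $\omega_n=Z_+-Z_-$ with separable $Z_\pm\geq0$ and $\Tr(Z_++Z_-)\leq5\|\omega_n\|_\otimes$. Let $\varrho$ be the state proportional to $Z_++Z_-$, and let $m=\lceil5\|\omega_n\|_\otimes\rceil+1$. Then both operators $(m-1)\varrho\pm\omega_n$ are separable. The channel
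\[
\mathcal N(Z)=\omega_n\Tr\Phi_mZ+\varrho\,\Tr(I-\Phi_m)Z
\]
maps $\Phi_m$ to $\omega_n$. It is non-entangling, since separable states have overlap at most $1/m$ with $\Phi_m$. It is also a PPT operation, since
\[
m\,\mathcal N(Z^\Gamma)^\Gamma=\bigl((m-1)\varrho+\omega_n\bigr)^\Gamma\Tr P_+Z+\bigl((m+1)\varrho-\omega_n\bigr)^\Gamma\Tr P_-Z,
\]
where $P_\pm$ are the symmetric and antisymmetric projectors. So (\ref{rob}) completes the proof of (\ref{goal2}). $\Box$

\begin{lemma}\label{proj}
For every complex $w$, $\;\|D^{1/2}(\psi+w\tau)D^{1/2}\|_\otimes\leq\exp(85|w|^2/p^2)$.
\end{lemma}

\emph{Proof.} Let $\zeta$ be a standard complex Gaussian vector in $\mathbb C^d$, and let $u=\pi^{1/2}\zeta$. For $a\geq1$ put $L_a=\pi^{-1/4}\chi_a\pi^{-1/4}$ and $f_a=\zeta^*L_a\zeta-\Tr L_a$. Wick's formula gives
\[
\EE\,uu^*=\pi,\quad\EE f_a\,uu^*=\pi^{1/4}\chi_a\pi^{1/4},\quad\EE|f_a|^2=\|L_a\|_2^2\leq\tfrac1p,\quad\EE\|u\|^4\leq2 .
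\]
Let $\mu$ be the probability measure with density $\|u\|^2$ w.r.t.\ the law of $\zeta$, and let $v=u\otimes\bar u/\|u\|^2$. Then $v$ is a unit product vector, and
\[
D^{1/2}\chi_0=\int v\,d\mu,\qquad D^{1/2}\chi_a=\int f_av\,d\mu,\qquad\int f_a\,d\mu=\Tr\pi^{1/2}\chi_a=0 .
\]
The $L^4$-norm of a Gaussian polynomial of degree $2$ is at most $3$ times its $L^2$-norm \cite[Chapter 5]{Jan}. So the Cauchy--Schwarz inequality gives $\int|f_a|^2d\mu\leq9\sqrt2/p\leq13/p$.

Consequently, the function $k(\zeta,\zeta')=\sum_{a\geq1}(\nu_a/\ve)f_a(\zeta)\overline{f_a(\zeta')}$ has mean zero and norm at most $13/p$ in $L^2(\mu\times\mu)$. Since
\[
D^{1/2}(\psi+w\tau)D^{1/2}=\iint(1+wk)\,|v(\zeta)\rangle\langle v(\zeta')|\,d\mu\,d\mu,
\]
the norm in question is at most $\|1+wk\|_{L^2}\leq(1+169|w|^2/p^2)^{1/2}$. $\Box$

\subsection{Asymptotically optimal semicontinuity bounds at pure states}

We now drop the assumption of full Schmidt rank. For a pure state $\rho$, let $H_\rho$ be the compression of $\ln(\rho_A\otimes\rho_B)$ to the orthogonal complement of $\supp\rho$ in $\supp\rho_A\otimes\supp\rho_B$. Put
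\[
Z_\rho=e^{2S(\rho_A)}\Tr e^{H_\rho}.
\]

\begin{proposition}\label{semi}
Let $A$ and $B$ have any finite dimensions, and let $\rho$ be a pure state of Schmidt rank $d\geq2$. As $t\to0$,
\begin{gather}
B_{\Esq}(\rho,t)=\frac t2\ln\frac{2eZ_\rho}{t}+O\Bigl(\frac{t}{\ln(1/t)}\Bigr),\label{b1}\\
B_{E_C^\Op}(\rho,t)=\frac t2\ln\frac1t+O(t),\qquad B_{E_D^\Op}(\rho,t)=t\ln\frac1t+O(t),\label{b2}
\end{gather}
with constants depending only on the positive spectrum of $\rho_A$.

If this spectrum is uniform, then the three functions do not change when the trace distance in (\ref{B}) is replaced by the fidelity deficit $1-\Tr\rho\sigma$, and
\begin{equation}\label{b3}
B_{\Esq}(\rho,t)=\frac t2\ln\frac{2e(d^2-1)}{t}+O(t^{5/4}).
\end{equation}
\end{proposition}

\emph{Proof.} Let $P_X$ be the projector onto $\supp\rho_X$, $X=A,B$. The local channels $\varrho\mapsto P_X\varrho P_X+\rho_X\Tr(I-P_X)\varrho$ fix $\rho$. They do not increase the trace distance, the fidelity deficit or any of our measures. So we may assume that $\dim\HH_A=\dim\HH_B=d$.

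Let $\frac12\|\rho-\sigma\|_1\leq t\leq\frac14$. Write $\sigma$ as in (\ref{sig}), with $\psi$ its leading eigenvector; now $\ve=0$ is allowed. Then $\ve\leq t$ and $\theta\doteq\frac12\|\rho-\psi\|_1\leq2t$. So for small $t$ the number $p$ is bounded away from zero, $\ve\leq p^4$, and
\begin{equation}\label{sm}
S(\psi_A)=S(\rho_A)+O(\theta),\qquad \ln Z_\psi=\ln Z_\rho+O(\theta).
\end{equation}
By Proposition \ref{cost} and (\ref{s}),
\[
E_C^\Op(\sigma)=S(\psi_A)-\tfrac\ve2\ln\tfrac1\ve+O(\ve),\qquad E_D^\Op(\sigma)=S(\psi_A)-\ve\ln\tfrac1\ve+O(\ve).
\]
This proves (\ref{b2}), since the choice $\psi=\rho$, $\ve=t$ is admissible.

By (\ref{goal}),
\[
S(\psi_A)-\Esq(\sigma)=\frac\ve2\Bigl[\ln\frac{2e}\ve+2S(\psi_A)+\Tr\tau H_\psi+S(\tau)\Bigr]+O(\ve^{5/4}).
\]
By the Gibbs variational principle, the maximum of the bracket over $\tau$ is $\ln(2eZ_\psi/\ve)$. Put $\varphi(x)=\frac x2\ln\frac{2eZ_\rho}x$. Taking $\psi=\rho$, $\ve=t$ and $\tau$ proportional to $e^{H_\rho}$, we get $B_{\Esq}(\rho,t)\geq\varphi(t)-O(t^{5/4})$. For any admissible $\sigma$ we get
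\begin{equation}\label{up}
\Esq(\rho)-\Esq(\sigma)\leq S(\rho_A)-S(\psi_A)+\varphi(\ve)+O(t^{5/4}).
\end{equation}

Next we show that $\theta$ is small when $\ve$ is close to $t$. We have
\[
\rho\leq\sigma+tI\leq(1+t-\ve)\psi+2t(I-\psi).
\]
Since $\rho$ is pure and $\Tr\rho\psi=1-\theta^2$, this implies
\[
\frac{1-\theta^2}{1+t-\ve}+\frac{\theta^2}{2t}\leq1,\qquad\textrm{and hence}\qquad t-\ve\geq\frac{\theta^2}{4t}.
\]
For small $t$ we have $\varphi'\geq\frac14\ln\frac1t$ on $(0,t]$. So by (\ref{sm}) the right side of (\ref{up}) is at most
\[
\varphi(t)+O(\theta)-\frac{\theta^2}{16t}\ln\frac1t+O(t^{5/4})\leq\varphi(t)+O\Bigl(\frac t{\ln(1/t)}\Bigr).
\]
This proves (\ref{b1}).

In the uniform case $Z_\rho=d^2-1$, and $S(\rho_A)-S(\psi_A)\leq K_d\theta^2=O(t^2)$ by (\ref{HSb}). So (\ref{up}) gives (\ref{b3}). Finally, the fidelity deficit never exceeds the trace distance from $\rho$. The $U\otimes\bar U$ twirl is an LOCC operation which preserves the former and makes the latter equal to it. Hence the two suprema coincide. $\Box$\medskip

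\textbf{Open questions:} What are the linear terms in (\ref{b2}), and do they differ for PPT and non-entangling operations? Does the relation $\frac12I(A\!:\!B)_\sigma-\Esq(\sigma)\sim\frac{\ln2}{2}\ve$ hold whenever $\ve/p\to0$? Proposition \ref{main} proves it for $\ve/p^4\to0$, and Remark \ref{rem} shows that it can fail for $\ve/p\to\infty$.

\end{document}
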